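# Characterizing Gradient Systems and Their Cascades via Momentum Retrofits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse- and forward-engineering first identifies a given system as a gradient algorithm and then retrofits it with momentum. This paper asks whether the first step is necessary for the second. We consider nonlinear systems $x_{k+1}=x_k-F(x_k)$ on $\mathbb R^n$ with an equilibrium, where $F$ has a bounded continuous Jacobian whose eigenvalues lie uniformly in the right half-plane. The retrofits are heavy ball methods with $m$ momentum buffers and periodic coefficients in the classical energy-dissipating range. For $m\ge n$, all of them converge from every initial state and buffer content if and only if the system is a cascade of convex gradient systems with constant preconditioners. Three buffers force the same conclusion if the Jacobian at the equilibrium has distinct real eigenvalues. Two do so if, moreover, these eigenvalues are rationally independent and $F$ is real analytic. One buffer does not, even under these assumptions, in any dimension $n\ge2$. As an application, we give a congestion control model that can be reverse-engineered after linearization at any point, yet oscillates under a two-buffer retrofit.

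## I. Introduction

Many engineered networks solve optimization problems that their designers never wrote down. Internet congestion control is the standard example [1], [2]. Recovering the hidden problem is called reverse-engineering, and using it to modify the controller is called forward-engineering.

Shu, Zhang, Li and Papachristodoulou [3] turned this idea into a retrofit procedure. Their Class-$\mathcal O$ consists of the systems $x_{k+1}=x_k-P\nabla f(x_k)$ with $f$ convex and $P\succ0$. Once a system is recognized as a member, a momentum term such as Polyak's heavy ball (HB) term [4] is added. For stable linear systems, membership amounts to having a diagonalizable system matrix with real eigenvalues [3], [5]. A nonlinear framework is listed in [3] as future work.

The added dynamics use neither $f$ nor $P$, so they can be installed on any system. This raises a question. *If momentum retrofits always work on a system, must there be an optimization problem behind it?*

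Several lines of work bear on this question. Non-real eigenvalues limit momentum on linear systems [6], and non-conservative terms can destabilize Nesterov's differential equation [7]. The HB cycles in [8], [9] have a different cause, as they occur on gradient systems under aggressive tuning. Cyclic monotonicity characterizes convex gradients for a given inner product [10]. The closest results in spirit are the converse theorems for passivity [11], integral quadratic constraints [12] and negative imaginary systems [13], the last two for linear systems. They show that stability against all systems satisfying a prescribed quadratic constraint forces a complementary constraint.

In our setting no inner product is prescribed. A retrofit treats all coordinates alike and does not couple them. A converse must therefore produce both a nonlinear potential and a constant preconditioner from convergence alone. To our knowledge, this has not been studied. The paper makes two contributions.

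- For systems with a bounded, uniformly stable Jacobian (Assumption 1), we determine exactly which ones converge under all periodic, energy-dissipating multi-buffer HB retrofits. They are the cascades of Class-$\mathcal O$ systems. A system without triangular structure either belongs to Class-$\mathcal O$ or has a periodic oscillation under one of these retrofits.
- We bound the memory needed for this converse. In dimension $n$, it always holds with $n$ buffers. Three suffice if the linearization at the equilibrium has distinct real eigenvalues. Two suffice if these are also rationally independent and the system is analytic. In that last class, two is the least possible number for every $n\ge2$.

Section II defines the systems and retrofits and introduces two examples. Section III presents the characterization, Section IV returns to the examples, and Section V concludes. The Appendix treats two and three buffers.

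**Notations:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The symbols $\succ$ and $\succeq$ refer to the order on symmetric matrices. The standard basis vectors are $e_j$, the vector of ones is $\mathbf 1$, and $\mathrm i=\sqrt{-1}$.

## II. Preliminaries

Consider the system
$$x_{k+1}=x_k-F(x_k),\qquad x_k\in\mathbb R^n. \tag{1}$$
A constant exogenous input $w$ is absorbed in $F$, so the linear model of [3] is $F(x)=(I-A)x-Cw$. We keep $w$ fixed and place the equilibrium at the origin.

**Assumption 1.** $F$ is continuously differentiable, $F(0)=0$, and its Jacobian $J(x)$ is bounded. There are $0<\mu\le L$ such that every eigenvalue $\lambda$ of every $J(x)$ satisfies $\operatorname{Re}\lambda\ge\mu$ and $|\lambda|\le L$.

### A. Target Systems: Class-$\mathcal O$ and Its Cascades

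**Class-$\mathcal O$** [3]: $F$ belongs to Class-$\mathcal O$ if $F=P\nabla f$ for a convex function $f$ and a constant matrix $P\succ0$.

Call a symmetric matrix $H$ a *symmetrizer* if $HJ(x)$ is symmetric for all $x$. Under Assumption 1, $F$ belongs to Class-$\mathcal O$ exactly when it has a symmetrizer $H\succ0$. In one direction, take $H=P^{-1}$. In the other, the Jacobian is symmetric in the coordinates $H^{1/2}x$, and in those coordinates
$$F=\nabla f,\qquad f(0)=0,\qquad \mu I\preceq\nabla^2f\preceq LI. \tag{2}$$

A subspace $U$ is *invariant* if $J(x)U\subseteq U$ for all $x$. We call $F$ *irreducible* if only $\{0\}$ and $\mathbb R^n$ are invariant. Any other invariant subspace can be written as $\{p=0\}$ in linear coordinates $x=(p,q)$, and then
$$F(p,q)=\big(F_1(p),\,F_2(p,q)\big). \tag{3}$$
Both $F_1$ and $F_2(0,\cdot)$ inherit Assumption 1 with the same $\mu$ and $L$.

**Definition 1.** $F$ is a *Class-$\mathcal O$ cascade* if it belongs to Class-$\mathcal O$ or, recursively, has the form (3) with $F_1$ in Class-$\mathcal O$ and $F_2(0,\cdot)$ a Class-$\mathcal O$ cascade.

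Thus each stage is a gradient algorithm once the preceding stages have settled. An irreducible cascade is simply a member of Class-$\mathcal O$.

### B. Momentum Retrofits

**Algorithm 1** (HB retrofit with $m$ buffers).

**Setting:** Choose $0<\beta<1$ and $0<\varepsilon<2(1-\beta)/L$. Choose periodic sequences $B_k\in\mathbb R^{m\times m}$ and $c_k\in\mathbb R^m$ with $\|B_k\|\le\beta$, $\|c_k\|\le1$, and some $c_k\ne0$. Let $x_0\in\mathbb R^n$ and $M_0\in\mathbb R^{n\times m}$ be arbitrary.
$$M_{k+1}=M_kB_k-\varepsilon F(x_k)c_k^T,\qquad x_{k+1}=x_k+M_{k+1}c_k. \tag{4}$$

From now on, a *retrofit* is an instance of Algorithm 1. The columns of $M_k$ are the buffers. The choice $m=1$, $B_k=\beta$, $c_k=1$ gives the HB redesign of [3], in its classical range of global convergence [14], [15]. The choice $m=2$, $c_k=e_1$, with $B_k$ a fixed scaled rotation, gives the complex momentum of [16], which also discusses general linked buffers.

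The extra dynamics added to (1) are
$$\Delta u_k=M_kB_kc_k+(1-\varepsilon\|c_k\|^2)F(x_k).$$
Each row of $M_k$ uses only the corresponding entry of $F$, so the control structure is preserved. Also, (4) commutes with every linear change of coordinates $(x,M)\mapsto(Sx,SM)$.

**Definition 2.** $F$ *tolerates* a retrofit if $x_k\to0$ in (4) for every $(x_0,M_0)$.

### C. Motivating Applications

*1) Congestion control with a window variable.* Two users with quadratic utilities share one link and run the primal algorithm of [1], [3]. User 1 updates a window, which determines its rate through a map $g$. In deviations from equilibrium, with rate limits ignored,
$$F(x)=\alpha\big(r+\pi(r_1+r_2)\mathbf 1\big),\qquad r=(g(x_1),x_2)^T. \tag{5}$$
Here $\alpha>0$ is a gain and $\pi(\cdot)$ is the link price. Both $g$ and $\pi$ are $C^1$, vanish at zero, and have derivatives between two positive constants.

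*2) A chain of followers.* Agent 1 tracks the origin, and every other agent tracks its predecessor:
$$F(x)=\big(\phi_1(x_1),\ \phi_2(x_2-x_1),\ \dots,\ \phi_n(x_n-x_{n-1})\big)^T. \tag{6}$$
Each $\phi_j$ is $C^1$, with $\phi_j(0)=0$ and $\mu\le\phi_j'\le L$.

### D. Problem Setup

We seek all systems that tolerate every retrofit, and the number of buffers needed to expose the remaining systems. Only convergence is required of a retrofit, and no rate is demanded.

## III. Characterization of Tolerant Systems

### A. Convergence of Retrofitted Cascades

The sufficiency part adapts the energy argument for HB [14], [15].

**Theorem 1.** *Under Assumption 1, a Class-$\mathcal O$ cascade tolerates every retrofit, with any number of buffers. Moreover, (4) is globally exponentially stable.*

*Proof.* First let $F$ belong to Class-$\mathcal O$, and use the coordinates (2). By smoothness and (4),
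$$\begin{aligned}
\varepsilon f(x_{k+1})-\varepsilon f(x_k)&\le\langle M_kB_k-M_{k+1},M_{k+1}\rangle+\tfrac{\varepsilon L}{2}\|M_{k+1}\|_F^2\\
&\le\tfrac\beta2\|M_k\|_F^2-\big(1-\tfrac\beta2-\tfrac{\varepsilon L}2\big)\|M_{k+1}\|_F^2 .
\end{aligned}$$
Put $E_k=\varepsilon f(x_k)+\frac\beta2\|M_k\|_F^2$ and $\delta=1-\beta-\varepsilon L/2>0$. Then
$$E_{k+1}\le E_k-\delta\|M_{k+1}\|_F^2. \tag{7}$$
Let $N$ be the period, and pick $j\in\{k+1,\dots,k+N\}$ with $c_j\ne0$. We have
$$\varepsilon\|c_j\|\|F(x_j)\|\le\|M_j\|_F+\|M_{j+1}\|_F,\qquad f(x_j)\le\frac{\|F(x_j)\|^2}{2\mu}.$$
Hence, for a constant $C$ independent of $k$ and the trajectory,
$$E_{k+N+1}\le E_j\le C\sum_{l=k+1}^{k+N+1}\|M_l\|_F^2\le\frac C\delta\,(E_k-E_{k+N+1}).$$
So $E_k$ decays geometrically. It is comparable to the squared norm of the state, which gives exponential stability.

For a cascade (3), use induction on $n$. The $p$-rows of (4) form an exponentially stable system. The remaining rows, with state $s_k$, obey the retrofit of $F_2(0,\cdot)$ up to a perturbation of size $O(\|p_k\|)$. By induction, the unperturbed system halves the norm of its state in some multiple $N'$ of the period. Since $F$ is globally Lipschitz,
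$$\|s_{(j+1)N'}\|\le\tfrac12\|s_{jN'}\|+C'\max_{jN'\le k<(j+1)N'}\|p_k\|.$$
Exponential stability follows. ∎

### B. The Converse Theorem

Table I lists three alternative hypotheses.

**TABLE I.** Hypotheses for the converse.

| | Buffers | Conditions beyond Assumption 1 |
|---|---|---|
| (H1) | $m\ge n$ | None |
| (H2) | $m\ge3$ | $J(0)$ has $n$ distinct real eigenvalues |
| (H3) | $m\ge2$ | $F$ is real analytic, and $J(0)$ has $n$ real eigenvalues that are linearly independent over $\mathbb Q$ |

**Theorem 2.** *Let Assumption 1 and one of (H1)–(H3) hold.*

*(i) If $F$ is irreducible and not in Class-$\mathcal O$, some retrofit with $m$ buffers has a periodic trajectory on which $x_k$ is not constant.*

*(ii) $F$ tolerates every retrofit with $m$ buffers if and only if it is a Class-$\mathcal O$ cascade.*

Under (H1), the oscillation comes from a closed path along which $F$ supplies energy in every metric at once.

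**Proposition 1.** *Under Assumption 1, suppose $F$ has no nonzero positive semi-definite symmetrizer. Then some retrofit with $n$ buffers has a periodic trajectory on which $x_k$ is not constant.*

*Proof.* For a closed polygon $\Gamma$ through the origin, let
$$\Omega(\Gamma)=\oint_\Gamma\big(F(x)\,dx^T+dx\,F(x)^T\big).$$
Polygons can be concatenated and reversed, so these matrices form an additive group.

Suppose their real span contains no negative definite matrix. Separating it from the open cone of such matrices gives a nonzero $H\succeq0$ with $\operatorname{tr}(H\Omega(\Gamma))=0$ for all $\Gamma$. Then $HF$ has zero circulation and is a gradient. So $H$ is a symmetrizer, a contradiction.

Some real linear combination is therefore negative definite. So is a nearby rational combination, and hence an integer one. Thus $\Omega(\Gamma)\prec0$ for a single polygon $\Gamma$.

Divide each edge of $\Gamma$ into the same number of equal parts. This gives an $N$-periodic sequence $x_k$ with steps $d_k=x_{k+1}-x_k$. Define
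$$D_k=F(x_k)d_k^T+d_kF(x_k)^T,\qquad \bar D=\frac1N\sum_{k=0}^{N-1}D_k,\qquad \omega=2\max_k\|d_k\|^2 .$$
As the subdivision is refined, $N\bar D\to\Omega(\Gamma)$ and $\omega=O(N^{-2})$. Fix $N$ such that
$$\bar D+2L\omega I\prec0. \tag{8}$$
For small $\varepsilon>0$, set $\beta=1-\varepsilon L$ and
$$W_k=\omega I-\varepsilon\sum_{j=0}^{k-1}(D_j-\bar D).$$
This sequence is $N$-periodic, and $W_k\succeq\frac\omega2I$. Let
$$M_k=W_k^{1/2},\qquad c_k=M_{k+1}^{-1}d_k,\qquad B_k=M_k^{-1}\big(M_{k+1}+\varepsilon F(x_k)c_k^T\big).$$
Then (4) holds, $\|c_k\|\le1$, and $\varepsilon L<2(1-\beta)$. Finally,
$$\begin{aligned}
M_k(B_kB_k^T-\beta^2I)M_k&=W_{k+1}+\varepsilon D_k-\beta^2W_k+O(\varepsilon^2)\\
&=\varepsilon(\bar D+2L\omega I)+O(\varepsilon^2).
\end{aligned}$$
By (8), $\|B_k\|\le\beta$ for all sufficiently small $\varepsilon$. ∎

*Proof of Theorem 2.* Surplus buffers can be left unused, so in (i) we may take the least $m$ allowed.

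(i) The kernel of a symmetrizer is invariant, because $Hu=0$ implies $HJ(x)u=J(x)^THu=0$. For irreducible $F$, a nonzero positive semi-definite symmetrizer would thus be positive definite, and $F$ would belong to Class-$\mathcal O$. So Proposition 1 settles (H1). The cases (H2) and (H3) are proved in the Appendix.

(ii) Theorem 1 gives sufficiency. For necessity, use induction on $n$. If $F$ is irreducible, apply (i). Otherwise, write (3) for a maximal proper invariant subspace, so that $F_1$ is irreducible. The chosen hypothesis passes to $F_1$ and $F_2(0,\cdot)$.

Every retrofitted trajectory of $F_1$ is the projection of one of $F$. Every retrofitted trajectory of $F_2(0,\cdot)$ is one of $F$ with zero $p$-rows. Hence both maps tolerate every retrofit with $m$ buffers. By (i), $F_1$ belongs to Class-$\mathcal O$, and by induction $F_2(0,\cdot)$ is a cascade. ∎

**Remark 1.** Theorem 2 concerns the whole family of retrofits. A fixed retrofit may well converge on a system that is not a cascade. The oscillations constructed here use $\beta$ close to one and nonzero initial buffers, and we do not claim that they are attracting.

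### C. Insufficiency of One Buffer

The next example uses the quasi-Lagrangian Newton systems of [17], which conserve an energy although their force is not a gradient. We observe that this structure carries over exactly to the discrete dynamics (4) when $m=1$.

**Theorem 3.** *Let $n\ge2$, and let $A=\operatorname{diag}\{a_j\}$ have distinct entries with $\|A-I\|<1/5$. The analytic map*
$$F(x)=\frac{Ax+(x^TAx)\,x}{1+\|x\|^2}$$
*satisfies Assumption 1, is irreducible, and is not in Class-$\mathcal O$. Nevertheless, it tolerates every retrofit with one buffer.*

*Proof.* With $\Delta=A-I$, we have $F(x)-x=(\Delta x+(x^T\Delta x)x)/(1+\|x\|^2)$. Differentiation gives
$$\|J(x)-I\|\le\frac{1+5\|x\|^2}{1+\|x\|^2}\|\Delta\|\le5\|\Delta\|<1.$$
So Assumption 1 holds. Since $J(0)=A$, any valid $L$ is at least $\|A\|$. For the same reason, invariant subspaces are coordinate subspaces and symmetrizers are diagonal. For $j\ne l$,
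$$J_{jl}(x)=2x_jx_l\big(a_l-a_j+O(\|x\|^2)\big).$$
At small $x$ with nonzero entries, $J_{jl}$ and $J_{lj}$ are nonzero and have opposite signs. Hence $F$ is irreducible and has no positive definite symmetrizer.

Now let $K(x)=(1+\|x\|^2)I-xx^T\succeq I$. Then $K(x)F(x)=Ax$. The norm
$$\|v\|_x^2=v^TK(x)v=\|v\|^2+\|x\|^2\|v\|^2-(x^Tv)^2$$
is unchanged when a multiple of $v$ is added to $x$. Writing $v_k$ for the single buffer, we obtain
$$\|v_{k+1}\|_{x_{k+1}}=\|v_{k+1}\|_{x_k},\qquad \varepsilon c_k\,v_{k+1}^TAx_k=v_{k+1}^TK(x_k)(B_kv_k-v_{k+1}).$$
The calculation leading to (7) therefore applies to
$$E_k=\tfrac\varepsilon2x_k^TAx_k+\tfrac\beta2\|v_k\|_{x_k}^2$$
and gives $E_{k+1}\le E_k-\delta\|v_{k+1}\|^2$.

Thus $x_k$ is bounded and $v_k\to0$. By (4), $c_kF(x_k)\to0$, so $c_kAx_k\to0$. The indices with $c_k\ne0$ recur periodically, and $x_{k+1}-x_k\to0$. Hence $x_k\to0$. ∎

If the $a_j$ are rationally independent, Theorem 2 shows that this system oscillates under a two-buffer retrofit. The bound $m\ge2$ in (H3) is therefore sharp for every $n\ge2$.

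### D. Verification Steps

Under Assumption 1, tolerance of all retrofits can be checked as follows.

1. **Decomposition:** Choose any maximal proper invariant subspace and write (3). If $F$ is irreducible, let $F_1=F$.
2. **Reverse-engineering:** Look for a symmetrizer $H\succ0$ of $F_1$. If there is none, some retrofit fails. Otherwise, this stage minimizes $f(p)=\int_0^1p^THF_1(tp)\,dt$ with $P=H^{-1}$.
3. **Recursion:** Repeat with $F_2(0,\cdot)$. If every stage passes, every retrofit converges exponentially.

## IV. Examples Revisited

### A. Congestion Control with a Window Variable

The Jacobian of (5) is $\alpha Q_sD_t$, where
$$Q_s=I+s\mathbf 1\mathbf 1^T,\qquad D_t=\operatorname{diag}\{t,1\},\qquad s=\pi'(r_1+r_2),\qquad t=g'(x_1).$$
It is similar to $\alpha D_t^{1/2}Q_sD_t^{1/2}\succ0$. Thus Assumption 1 holds, and every linearization belongs to Class-$\mathcal O$. For small $\alpha$, the original system converges globally. Indeed, $\int_0^{x_1}g+x_2^2/2$ is a Lyapunov function, since its gradient $r$ satisfies $r^TF\ge\alpha\|r\|^2$ and $\|F\|=O(\alpha\|r\|)$.

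If $g$ is linear, $D_t$ is a symmetrizer. If $\pi$ is linear, $Q_s^{-1}$ is one. With either nonlinearity alone, every retrofit therefore converges.

Suppose both are nonlinear. The values of $s$ and $t$ can be chosen independently, because $x_2$ is free. Let $H$ be a symmetrizer. Symmetry of $HQ_sD_t$ for two values of $t$ forces $HQ_s$ to be diagonal. Comparing two values of $s$ shows that $H\mathbf 1\mathbf 1^T$ is diagonal, so $H\mathbf 1=0$. Then $H=HQ_s$ is diagonal, and hence $H=0$.

By Proposition 1, a retrofit with two buffers sustains a periodic oscillation. So the linear test of [3], [5] does not certify tolerance, even when it is passed at every operating point.

### B. A Chain of Followers

System (6) is a cascade of scalar Class-$\mathcal O$ systems, so it tolerates every retrofit. If $n\ge2$ and all $\phi_j$ are the same linear function, its Jacobian is a single Jordan block, and it is not in Class-$\mathcal O$. Cascades therefore cannot be removed from Theorem 2.

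## V. Conclusion and Future Work

Under Assumption 1, convergence of all periodic multi-buffer HB retrofits is equivalent to the system being, stage by stage, a convex gradient algorithm. In this sense reverse-engineering is necessary for forward-engineering. For analytic systems with real, rationally independent eigenvalues at the equilibrium, two buffers force this structure and one does not.

We do not know whether two buffers suffice for $n\ge3$ without the extra conditions in (H3). It also remains open whether constant coefficients suffice, and whether one buffer suffices if convergence is required for every constant input $w$. A converse for the primal-dual systems of [3] is a further direction.

## Appendix: Proof of Theorem 2(i) under (H2) and (H3)

Let $F$ be irreducible and not in Class-$\mathcal O$. Take $m=3$ under (H2) and $m=2$ under (H3).

Consider states $(x,V)$ with $V=[v_1,\dots,v_m]\in\mathbb R^{n\times m}$, and put $z=v_1+\mathrm iv_2$. We use three idealized moves, each of which leaves the unmentioned variables unchanged:

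- *mix:* $V\mapsto VB$, where $\|B\|\le1$;
- *travel* by $t\in\mathbb R$: $x\mapsto x+tv_m$;
- *turn* by $t\in\mathbb R$: $z\mapsto e^{\mathrm itJ(x)}z$.

An *itinerary* is a finite list of moves whose parameters depend continuously on the initial state. Erasing a buffer is a mix. We first show that retrofits can approximate itineraries, and then build an itinerary that closes up.

**Lemma 1.** *Suppose an itinerary maps every state near $s^\circ=(0,V^\circ)$, where $V^\circ\ne0$, exactly to $s^\circ$. Then some retrofit has a periodic trajectory on which $x_k$ is not constant.*

*Proof.* Choose a small closed ball $\mathcal B$ about $s^\circ$ on which the hypothesis holds and $V\neq0$. Let the positive integer $T$ bound all the parameters $|t|$ on $\mathcal B$. For $\theta$ the reciprocal of a large integer, consider
$$\dot x=Vc,\qquad \dot V=-\theta F(x)c^T,\qquad \|c\|\le1. \tag{9}$$
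All estimates below are uniform over bounded sets of states and over $|t|\le T$.

Applying $c=(t/T)e_m$ for time $T$ converges to a travel as $\theta\to0$.

For a turn we use the standard rectangular input of nonholonomic control (see, e.g., [18]). Let $\sigma=-t/T$, and apply $c=e_1,\ \sigma e_2,\ -e_1,\ -\sigma e_2$, each for time $\theta$. The path $\psi(\tau)=\int_0^\tau c$ satisfies $\psi=O(\theta)$, $\psi(4\theta)=0$, and
$$\int_0^{4\theta}\psi c^Td\tau=\sigma\theta^2(e_1e_2^T-e_2e_1^T),\qquad\int_0^{4\theta}c^T\psi\,d\tau=0.$$
Starting from $(x,V)$, we have $V(\tau)=V+O(\theta^2)$ and $x(\tau)=x+V\psi(\tau)+O(\theta^3)$. Thus $F(x(\tau))=F(x)+J(x)V\psi(\tau)+o(\theta)$. Integrating (9), by parts in the second line, gives
$$\begin{aligned}
V(4\theta)-V&=-\sigma\theta^3J(x)V(e_1e_2^T-e_2e_1^T)+o(\theta^3),\\
x(4\theta)-x&=\theta\int_0^{4\theta}F(x(\tau))\,c^T\psi\,d\tau=O(\theta^4).
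\end{aligned}$$
One rectangle therefore adds $\mathrm i\theta^3(t/T)J(x)z+o(\theta^3)$ to $z$, and leaves $v_3$ unchanged if $m=3$. Repeat it $T/\theta^3$ times. By the discrete Gronwall inequality, the state stays bounded, $x$ moves by $O(\theta)$, and $z$ becomes $e^{\mathrm itJ(x)}z+o(1)$.

Keep the mixes as instantaneous jumps. For small $\theta$, the resulting approximation of the itinerary maps $\mathcal B$ into the concentric ball of half the radius. Fix such a $\theta$.

Next take $h>0$ with $\theta/h$ an integer, and set
$$\varepsilon=\theta h^2,\qquad\beta=1-\varepsilon L,\qquad M=hV.$$
With $B_k=\beta I$, a step of (4) reads
$$V^+=\beta V-h\theta F(x)c^T,\qquad x^+=x+hV^+c.$$
This differs from an Euler step for (9) by $O(h^2)$. Implement each mix by one step with $c_k=0$ and $B_k=\beta B$.

For small $h$ we obtain a continuous map of $\mathcal B$ into itself. It consists of a fixed number of steps of (4), with coefficients that depend continuously on the initial state and obey the bounds of Algorithm 1. Brouwer's theorem gives a fixed point. Repeating the coefficients that belong to this point yields a periodic trajectory with $M_0\ne0$.

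If $x_k$ were constant, then $M_{k+1}c_k=0$ and so $\|M_{k+1}\|_F^2=\langle M_{k+1},M_kB_k\rangle$. This gives $\|M_{k+1}\|_F\le\beta\|M_k\|_F$, contradicting periodicity. In particular, some $c_k$ is nonzero. ∎

We now write states as $(x,u,v)$. The *spare buffer* is $v=v_m$. The *payload* is $u=v_1+\mathrm iv_2\in\mathbb C^n$ if $m=3$, and $u=v_1\in\mathbb R^n$ if $m=2$.

Say that $u$ is *cyclic at $x$* if $J(x)$ has $n$ distinct real eigenvalues and $u$ has a nonzero component along each eigenvector. A cyclic payload can aim the spare buffer in any direction, at arbitrarily small loss.

**Lemma 2.** *Let $u^\circ$ be cyclic at $x^\circ$, let $a^\circ\in\mathbb R^n$, and let $0<\gamma<1$. There are $\eta>0$ and a list of mixes and turns, with parameters continuous in $(x,u,a)$ near $(x^\circ,u^\circ,a^\circ)$, that takes $(x,u,0)$ to $(x,\gamma u,\eta a)$.*

*Proof.* Choose $\tau$ so that $e^{\mathrm i\tau J(x^\circ)}$ has distinct eigenvalues. By the Vandermonde determinant, the vectors $b_l=e^{\mathrm il\tau J(x)}u$, $1\le l\le n$, form a basis of $\mathbb C^n$ for $(x,u)$ near $(x^\circ,u^\circ)$. Let $\xi>0$ be small.

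If $m=3$, write $a=\sum_l\alpha_lb_l$. For each $l$, turn by $l\tau$, add $\xi\operatorname{Re}(\alpha_lz)$ to $v_3$, and turn back. The result is $(x,u,\xi a)$.

If $m=2$, then for each $l$ turn by $-l\tau/2$, replace $z$ by $z+\alpha_l\bar z$, and turn back. These three steps send $z$ to $z+\alpha_le^{\mathrm il\tau J(x)}\bar z$. Starting from the real vector $z=u$, the final value is
$$u+\sum_l\alpha_lb_l+O(\|\alpha\|^2).$$
This is a polynomial in $(\alpha,\bar\alpha)$ with coefficients continuous in $(x,u)$, and its derivative at $\alpha=0$ is invertible. By the implicit function theorem, it equals $u+\mathrm i\xi a$ for a continuous choice of $\alpha$ that tends to zero with $\xi$. The result is again $(x,u,\xi a)$.

In both cases, each of the $n$ middle steps multiplies $V$ on the right by a real matrix that tends to $I$ as $\xi\to0$, uniformly near the given point. Fix $\xi$ so that these matrices have norm at most $\gamma^{-1/n}$. Multiplying each by $\gamma^{1/n}$ makes it a mix. Turns are linear in $V$, so the claim holds with $\eta=\gamma\xi$. ∎

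We call this operation *loading* $a$. To describe what can be done to the payload, define
$$R_y(t)=\begin{cases}e^{\mathrm itJ(y)},&m=3,\\ \cos(tJ(y)),&m=2,\end{cases}\qquad y\in Y,\quad t\in\mathbb R .$$
If $m=3$, let $Y=\mathbb R^n$. If $m=2$, take an open ball about $0$ on which the eigenvalues of $J$ are real and distinct, hence analytic. Let $Y$ be the set of its points at which they are rationally independent.

In the latter case, each nontrivial integer relation among the eigenvalues fails at $0$, so it holds only on a closed nowhere dense set. By Baire's theorem, $Y$ is dense in the ball, and analyticity extends identities from the ball to $\mathbb R^n$. Consequently, in both cases,
$$\text{a linear equation satisfied by }J(y)\text{ for all }y\in Y\text{ is satisfied by every }J(x). \tag{10}$$

**Lemma 3.** *Let $u^\circ$ be cyclic at $0$, and fix $y\in Y$, $t\in\mathbb R$ and $0<\gamma<1$. If $m=2$, assume also that $R_y(t)u^\circ$ is cyclic at $y$. Then an itinerary takes each $(x,u,0)$ near $(0,u^\circ,0)$ to $(0,\gamma R_y(t)u,0)$.*

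*Proof.* A cyclic payload can be transferred from $x$ to any fixed point $y'$: load $y'-x$, travel by $1/\eta$, and erase the spare buffer.

If $m=3$, transfer to $0$. Then load $y$, travel to $y$, turn by $t$, travel back, and erase the spare buffer. The return is exact because a turn does not affect $v_3$.

If $m=2$, transfer to $y$, turn by $t$, and erase $v_2$. This multiplies the payload by $\cos(tJ(y))$. Then transfer to $0$.

Each case uses two loadings. Apply Lemma 2 with the factor $\sqrt\gamma$ for each. ∎

Let $\mathcal G$ be the set of finite products of invertible matrices $R_y(t)$. It contains $I=R_y(0)$.

**Lemma 4.** *The set $\mathcal G$ is unbounded. For every nonzero payload $u$, there is $G\in\mathcal G$ such that $Gu$ is cyclic at $0$.*

*Proof.* When $m=2$, let $\Pi_j(y)$ be the spectral projections of $J(y)$, for $y\in Y$. By Kronecker's theorem, a line with rationally independent frequencies is dense in the torus. Also, $R_y(t)$ is singular only for a discrete set of $t$. So the closure of $\mathcal G$ contains every $\Pi_j(y)$ and every reflection $I-2\Pi_j(y)$.

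Suppose $\mathcal G$ is bounded. A bounded matrix group preserves a positive definite form, obtained by averaging over its compact closure.

- If $m=3$, then $\mathcal G$ is a group and preserves a Hermitian form $H\succ0$. Differentiating at $t=0$ gives $HJ(y)=J(y)^TH$. Hence $\operatorname{Re}H\succ0$ is a symmetrizer.
- If $m=2$, the reflections generate a bounded group, which preserves a real form $H\succ0$. An $H$-orthogonal involution is $H$-self-adjoint. So each $\Pi_j(y)$, and hence $J(y)$, is $H$-self-adjoint. By (10), $H$ is a symmetrizer.

Either way $F$ belongs to Class-$\mathcal O$, a contradiction.

For the second claim, let $Z$ be the span of $\mathcal Gu$, over $\mathbb C$ if $m=3$ and over $\mathbb R$ if $m=2$. It is invariant under $J(y)$ for $y\in Y$, by differentiation if $m=3$ and by means of the projections if $m=2$. By (10), $\{\operatorname{Re}\zeta:\zeta\in Z\}$ is a nonzero invariant subspace, and so it equals $\mathbb R^n$.

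Let $\ell_1,\dots,\ell_n$ be a basis of real left eigenvectors of $J(0)$. For each $j$ there is then $G_j\in\mathcal G$ with $\ell_j^TG_ju\ne0$. Form the product $G_1\cdots G_n$, regard all its time parameters as variables $\mathbf t$, and call it $G(\mathbf t)$. Each analytic function $\ell_j^TG(\mathbf t)u$ is nonzero somewhere, as we see by setting the times outside $G_j$ to zero. The same is true of $\det G(\mathbf t)$. Hence some $\mathbf t$ makes all these functions nonzero at once. ∎

*Completion of the proof.* Since $\mathcal G$ is unbounded, there are a standard basis vector $e$ and $G_r\in\mathcal G$ with $\rho_r=\|G_re\|\to\infty$. Pass to a subsequence along which $G_re/\rho_r$ converges. Multiply all $G_r$ on the left by one element supplied by Lemma 4, keeping $\rho_r$ unchanged. We may then assume that
$$G_re/\rho_r\to\hat u,\qquad \hat u\text{ cyclic at }0.$$

Apply Lemma 2 at $(0,\hat u,e)$ with $\gamma=1/2$. It gives $\eta>0$ and an open neighborhood $\mathcal N$ of $(\hat u,e)$ on which loading at $x=0$ is available. Fix $G=G_r$ and $\rho=\rho_r$ such that
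$$(Ge/\rho,\,e)\in\mathcal N,\qquad\rho\eta\ge2 .$$

Write $G=R_N\cdots R_1$ with invertible factors $R_l=R_{y_l}(t_l)$. Choose a real vector $u^\circ$ near $e$ such that $(Gu^\circ/\rho,u^\circ)\in\mathcal N$ and all the vectors $R_l\cdots R_1u^\circ$, $0\le l\le N$, are cyclic at $0$. If $m=2$, require also that $R_l\cdots R_1u^\circ$ be cyclic at $y_l$ for $l\ge1$. The cyclicity conditions exclude only finitely many proper subspaces of $\mathbb R^n$, so such a vector exists.

Now start from any $(x,u,v)$ near $s^\circ=(0,u^\circ,0)$ and proceed as follows.

1. Erase the spare buffer, and apply Lemma 3 to $R_1,\dots,R_N$ with $\gamma=2^{-1/N}$. The state becomes $(0,Gu/2,0)$.
2. Run the list of Lemma 2 with the parameters belonging to $(0,Gu/\rho,u^\circ)$. These moves are linear in $V$, and the actual payload is $\rho/2$ times $Gu/\rho$. The spare buffer therefore becomes $(\rho\eta/2)u^\circ$.
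3. Mix with $B=\frac2{\rho\eta}e_me_1^T$, which has norm at most one.

The final state is exactly $s^\circ$. Lemma 1 now gives the required periodic trajectory. ∎
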